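\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\biboptions{comma,round,authoryear}
\newcommand{\X}{\mathbf X}
\newcommand{\tX}{\tilde{\mathbf X}}

\begin{document}
\begin{frontmatter}
\title{\textbf{Completed Bivariate Lorenz Surfaces: Uniqueness up to Scale for Continuous Marginals, and the Frank Exception}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lorenz curve determines its distribution up to scale. The vector-valued bivariate Lorenz surface of Shifna and Sunoj does not, and their uniqueness theorem takes two conditional mean functions as additional data. Their surface records the Lorenz curve of each variable above every quantile of the other. We complete it by one more scale-free component, the Lorenz curve of the first variable below every quantile of the second, and we solve the uniqueness problem for the completed surface. Among all non-negative random vectors with continuous marginals and finite means, it determines the joint distribution up to two scale factors, with exactly one exceptional family. No density, support or further tail condition is needed. The exceptional laws are Frank copulas whose log-marginals are matched sums of a uniform and a logistic variable, together with their log-uniform limits. For these laws only the sign of the dependence is lost, and Lorenz curves within quantile bands cannot recover it. Outside this family we prove that the recovery is continuous, and we extend uniqueness to higher dimensions when no pair of coordinates is exceptional.
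\end{abstract}
\end{frontmatter}

\section{Introduction}

The curve of \citet{lorenz} owes much of its authority to the fact that it discards nothing except the unit of measurement. For a non-negative random variable with quantile function $Q$ and finite positive mean $\mu$, \citet{gastwirth} wrote it as
\[
L(p)=\mu^{-1}\int_0^p Q(r)\,dr,\qquad 0\le p\le 1 .
\]
Since $Q=\mu L'$ almost everywhere, two variables have the same Lorenz curve if and only if one is distributed as a positive multiple of the other.

Extensions to several variables include those of \citet{arnold}, \citet{koshevoy} and \citet{fan}. Recently \citet{vbls} introduced the vector-valued bivariate Lorenz surface (VBLS), which consists of the Lorenz curves of each variable within the groups that exceed a quantile of the other. Its purpose is to describe dependence through inequality. Their Theorem 5.1 shows that the VBLS determines the joint distribution if the mean of every such group is also known. These means, however, already carry the comparison between groups. In Gumbel's bivariate exponential model they carry all of the dependence, since the VBLS does not involve the association parameter. It is therefore natural to ask whether inequality within groups, with no information on group means, can determine a joint distribution.

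We answer this question when the groups below the threshold are also observed, for one of the two variables. We call the resulting triple the completed bivariate Lorenz surface (CBLS). The main result, Theorem \ref{main}, lists all pairs of distributions with continuous marginals and finite means that share a CBLS. Either they differ only by scale factors, or they have Frank copulas with opposite parameters $\pm\theta$ and marginal quantile functions proportional to
\[
\left(\frac{e^{\theta u}-1}{1-e^{-\theta(1-u)}}\right)^{a_i/\theta},\qquad 0<a_i<\theta,\quad i=1,2,
\]
with $\theta=\infty$ allowed as a limit. Such a pair has the same Lorenz curves within every quantile band, in both directions. Thus the three surfaces contain all the information that inequality within quantile bands can provide. The third surface is essential: without it there is, among other exceptions, an infinite sequence of indistinguishable pairs with Pareto marginals (Example \ref{polygon}). We do not classify the exceptions for the VBLS alone.

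Several earlier ideas are close to ours. Comparing the groups below and above a quantile is the basis of the curve of \citet{zenga}; see \citet{zengabiv} for bivariate versions. Decomposable indices \citep{bourguignon,shorrocks} give between-group inequality as total minus within-group inequality. For two groups of known sizes this leaves at most two values for the ratio of their means, but it does not say which group is richer. The difficulty is to settle that choice at every threshold. Our first step uses zeros of characteristic functions, as in the identification of location mixtures by \citet{bordes} and \citet{hunter}. \citet{acs} treat conditional survival functions that are fully specified or lie in given families. \citet{bewt} prove uniqueness for a related excess wealth transform by fixing the lower endpoints of the conditional laws. The copulas that appear here are due to \citet{frank}; see also \citet{genest}. Our exceptional laws have additive noise representations in both directions, a property studied for smooth densities by \citet{zhang}. We assume neither such representations nor smoothness.

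Section 2 defines the CBLS and gives examples. Section 3 derives the properties of two distributions with equal surfaces. Section 4 contains the characterizations, and Section 5 treats recovery from approximate surfaces.

\section{Completed bivariate Lorenz surface}

Let $\mathcal C$ be the class of non-negative random vectors $\X=(X_1,X_2)$ with finite means and continuous marginal distribution functions $F_1,F_2$. It contains the absolutely continuous vectors considered by \citet{vbls}, and it allows singular components and gaps in the support. Each $X_i$ is positive almost surely, and its rank $U_i=F_i(X_i)$ is uniform on $(0,1)$. For an event $A$ of positive probability, let $L(p;X_i\mid A)$ be the Lorenz curve of the conditional law of $X_i$ given $A$. The VBLS is the pair
\[
L_{12}(u_1,u_2)=L(u_1;X_1\mid U_2>u_2),\qquad
L_{21}(u_1,u_2)=L(u_2;X_2\mid U_1>u_1),
\]
for $u_1,u_2\in[0,1)$. The conditional means are $\mu_{12}(u)=E(X_1\mid U_2>u)$ and $\mu_{21}(u)=E(X_2\mid U_1>u)$.

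\begin{defi}
The completed bivariate Lorenz surface (CBLS) of $\X\in\mathcal C$ is the triple $(L_{12},L_{21},L_{12}^-)$, where
\[
L_{12}^-(u_1,u_2)=L(u_1;X_1\mid U_2\le u_2),\qquad 0\le u_1<1,\quad 0<u_2<1 .
\]
\end{defi}

We say that $\X$ and $\tX$ are \emph{equal up to scale} if $\tX\overset d=(c_1X_1,c_2X_2)$ for some $c_1,c_2>0$. Such vectors have the same CBLS. The first two examples show that the VBLS alone leaves a larger ambiguity.

\begin{ex}
Consider the survival function $\exp(-x_1-x_2-\delta x_1x_2)$, $0\le\delta\le1$. Each variable is exponential given an exceedance of the other. Hence $L_{12}(u_1,u_2)=u_1+(1-u_1)\log(1-u_1)$, and similarly for $L_{21}$, whatever the value of $\delta$; compare Theorem 5.4 of \citet{vbls}.
\end{ex}

\begin{ex}\label{polygon}
Fix an integer $m\ge1$, and put $\varphi=\pi/(4m+2)$, $\kappa=2\sin\varphi$ and
\[
A_j=\frac{\sin 2j\varphi}{\cos\varphi},\qquad B_j=\frac{\cos(2j+1)\varphi}{\cos\varphi},\qquad 0\le j\le m .
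\]
These numbers lie in $[0,1]$, with $(A_0,B_0)=(0,1)$ and $(A_m,B_m)=(1,0)$. For $s,t\ge0$ define
\[
\Psi(s,t)=\max_{0\le j\le m}(A_js+B_jt),\qquad
\tilde\Psi(s,t)=\max_{1\le j\le m}(A_js+B_{j-1}t).
\]
Both functions are convex, homogeneous of degree one, and lie between $\max(s,t)$ and $s+t$. For any such function, $\exp\{-c\,\Psi(s_+,t_+)\}$ is a survival function with exponential marginals \citep{pickands}. Take $c>1$, and let this be the survival function of $(\log X_1,\log X_2)$. Define $\tX$ from $\tilde\Psi$ in the same way. Both vectors belong to $\mathcal C$ and have the same Pareto marginals.

The identities $A_j=A_{j-1}+\kappa B_{j-1}$ and $B_{j-1}=B_j+\kappa A_j$ give
\[
\tilde\Psi(s,t)=\Psi(s+\kappa t,t)=\Psi(s,t+\kappa s),\qquad s,t\ge0 .
\]
In particular $\Psi(\cdot,t)$ equals $t$ on $[0,\kappa t]$, so $\tilde\Psi(s_+,t)=\Psi((s+\kappa t)_+,t)$ for all real $s$. Therefore, for $x\ge1$, the law of $\tilde X_1$ given $\tilde X_2>x$ is that of $x^{-\kappa}X_1$ given $X_2>x$. The same holds in the other direction. The two distributions are thus different and have the same VBLS. For $m=1$ they are the comonotone and the independent Pareto laws, and the coincidence is the familiar truncation invariance of the Pareto distribution \citep{ord}. For $m=2$ the exponent is $\kappa=(\sqrt5-1)/2$.
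\end{ex}

The next example survives the completion.

\begin{ex}\label{frankex}
Let $0<\theta<\infty$. Let $V$ be uniform on $(0,1)$, and let $Z$ be independent of $V$ with $P(Z>z)=1/(1+e^{\theta z})$. Then
\begin{equation}\label{joint}
P(V+Z\le s,\ V\le v)=\frac1\theta\log\frac{1+e^{\theta s}}{1+e^{\theta(s-v)}} .
\end{equation}
Taking $v=1$ shows that $V+Z$ has quantile function
\begin{equation}\label{h}
h_\theta(u)=\frac1\theta\log\frac{e^{\theta u}-1}{1-e^{-\theta(1-u)}},
\qquad\text{with}\quad
\frac1{h_\theta'(u)}=\frac{(1-e^{-\theta u})(1-e^{-\theta(1-u)})}{1-e^{-\theta}} .
\end{equation}
Define the uniform variable $U$ by $h_\theta(U)=V+Z$. Putting $s=h_\theta(u)$ in \eqref{joint} shows that $(U,V)$ has the Frank copula
\[
C_\theta(u,v)=-\frac1\theta\log\left(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\right).
\]
The pair $(U,1-V)$ has copula $u-C_\theta(u,1-v)=C_{-\theta}(u,v)$. For $\theta=\infty$ we set $Z=0$, $h_\infty(u)=u$ and $U=V$. For $0<a_1,a_2<\theta\le\infty$ put
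\begin{equation}\label{pair}
\X^+=\big(e^{a_1h_\theta(U)},\,e^{a_2h_\theta(V)}\big),\qquad
\X^-=\big(e^{a_1h_\theta(U)},\,e^{a_2h_\theta(1-V)}\big).
\end{equation}
The condition $a_i<\theta$ is exactly the condition for finite means.

Condition on the rank of the second coordinate lying in a band $(p,r)$. The logarithm of the first coordinate is then distributed as $a_1(Z+W)$, where $W$ is independent of $Z$. It is uniform on $(p,r)$ for $\X^+$ and on $(1-r,1-p)$ for $\X^-$. These laws are translates, so the conditional Lorenz curves agree. Both copulas are symmetric, and hence the same holds with the coordinates interchanged. In particular $\X^+$ and $\X^-$ have the same CBLS, although their copulas differ.
\end{ex}

\begin{defi}
Two vectors form a \emph{Frank pair} if, for some $0<a_1,a_2<\theta\le\infty$, one is equal up to scale to $\X^+$ and the other to $\X^-$ in \eqref{pair}. A vector is \emph{exceptional} if it belongs to a Frank pair.
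\end{defi}

\section{Properties of CBLS}

Throughout this section $\X,\tX\in\mathcal C$ have been rescaled so that $EX_i=E\tilde X_i$. We write
\[
S=\log X_1,\qquad T=\log X_2,\qquad V=U_2,\qquad H(s,t)=P(S>s,\,T>t).
\]
Let $K$ and $F$ be the distribution functions of $S$ and $T$. Let $q$ be the quantile function of $T$, so that $T=q(V)$ almost surely. For $0\le u\le1$ define the measure $\nu_u=P(S\in\cdot\,,\,V>u)$. A tilde marks the corresponding objects for $\tX$. For a finite measure $\nu$ we write $\hat\nu(\xi)=\int e^{i\xi s}\nu(ds)$, and $\tau_a\nu$ denotes its image under $s\mapsto s+a$.

\begin{thm}\label{shift}
If $L_{12}=\tilde L_{12}$, there is a unique function $\alpha$ on $[0,1)$ with $\tilde\nu_u=\tau_{-\alpha(u)}\nu_u$. It is continuous and $\alpha(0)=0$. If also $L_{21}=\tilde L_{21}$, then the marginals agree and
\begin{align}
\tilde H(s,t)&=H\big(s+\alpha(F(t)),\,t\big)&&\text{whenever }F(t)<1,\label{horizontal}\\
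\tilde H(s,t)&=H\big(s,\,t+\beta(s)\big)&&\text{whenever }K(s)<1,\label{vertical}
\end{align}
where $\beta(s)$ is a continuous function of $K(s)\in[0,1)$ that vanishes at $K(s)=0$.
\end{thm}

\begin{proof}
Equal Lorenz curves give laws that agree up to scale, so $\tilde\nu_u$ is a translate of $\nu_u$. The translation is unique, because a non-zero finite measure has no period. It is zero at $u=0$ because the means agree.

Both $\nu_u$ and $\tilde\nu_u$ are continuous in $u$ in total variation. If $u_n\to u<1$, tightness shows that $\alpha(u_n)$ is bounded, and uniqueness shows that every limit point is $\alpha(u)$. Thus $\alpha$ is continuous. The same argument applies to $L_{21}$. Finally, $\{T>t\}=\{U_2>F(t)\}$ and $\{S>s\}=\{U_1>K(s)\}$ almost surely, which gives the two equations.
\end{proof}

The lower group supplies a second translation. We first examine a single threshold.

\begin{thm}\label{split}
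Let $\nu=\nu^++\nu^-$ be a probability measure, where $\nu^+$ and $\nu^-$ are positive measures of masses $1-u$ and $u$, with $0<u<1$. Suppose that also $\nu=\tau_{-\alpha}\nu^++\tau_\gamma\nu^-$, and put $\ell=\alpha/u$. Then
\begin{equation}\label{fourier}
\hat\nu^+(\xi)\,(e^{i\xi\ell}-1)=\hat\nu(\xi)\,(e^{i\xi\ell}-e^{i\xi u\ell}),\qquad\xi\in\mathbb R .
\end{equation}
If $\ell\ne0$, then $\hat\nu(2\pi k/\ell)=0$ for every integer $k$ with $ku\notin\mathbb Z$.
\end{thm}

\begin{proof}
Subtracting the two decompositions gives
\[
\hat\nu^+(\xi)(e^{-i\xi\alpha}-1)+\hat\nu^-(\xi)(e^{i\xi\gamma}-1)=0 .
\]
Dividing by $\xi$ and letting $\xi\to0$ yields $(1-u)\alpha=u\gamma$, so $\alpha+\gamma=\ell$. Substituting $\hat\nu^-=\hat\nu-\hat\nu^+$ and multiplying by $e^{i\xi\alpha}$ gives \eqref{fourier}. The last assertion follows on taking $\xi=2\pi k/\ell$.
\end{proof}

The case $k=1$ is already useful. If $EX_1^{i\xi}\neq0$ for all real $\xi$, then the three curves $L_{12}(\cdot,0)$, $L_{12}(\cdot,u)$ and $L_{12}^-(\cdot,u)$ determine $\mu_{12}(u)/EX_1$, whatever the copula. This covers lognormal, gamma, Weibull and Pareto marginals and the generalized beta law of the second kind. Their Mellin transforms are products and quotients of exponentials and gamma functions. For general marginals two further possibilities arise.

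\begin{thm}\label{three}
Suppose that $L_{12}=\tilde L_{12}$ and $L_{12}^-=\tilde L_{12}^-$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] $(S,V)\overset d=(\tilde S,\tilde V)$.
\item[(ii)] After interchanging $\X$ and $\tX$ if necessary, there are $\ell>0$ and a variable $Z$ independent of $V$ such that
\[
S=\ell\,(V+Z),\qquad(\tilde S,\tilde V)\overset d=\big(\ell\,(1-V+Z),\,V\big).
\]
\item[(iii)] $\alpha\not\equiv0$, and there is $R<\infty$ such that $\hat\nu_u$ vanishes outside $[-R,R]$ whenever $\alpha(u)\ne0$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\nu_0=\tilde\nu_0$, and $\tilde\nu_0-\tilde\nu_u$ is a translate of $\nu_0-\nu_u$. Hence Theorem \ref{split} applies to $\nu=\nu_0$ and $\nu^+=\nu_u$ for each $u\in(0,1)$. The function $\ell(u)=\alpha(u)/u$ is continuous. If it vanishes identically, (i) holds.

Suppose that $\ell$ is a non-zero constant. Interchanging the vectors changes its sign, so we may take $\ell>0$. For $\xi\ell\notin2\pi\mathbb Z$, equation \eqref{fourier} reads
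\[
E\big(e^{i\xi S}\mathbf 1_{\{V>u\}}\big)=\zeta(\xi)\int_u^1e^{i\xi\ell p}\,dp,
\qquad \zeta(\xi)=\frac{i\xi\ell\,\hat\nu_0(\xi)}{e^{i\xi\ell}-1}.
\]
Thus $E(e^{i\xi(S-\ell V)}\mid V)=\zeta(\xi)$ almost surely for a dense set of $\xi$, and $Z=S/\ell-V$ is independent of $V$. The measure $\tilde\nu_u$ is the law of $\ell(V-u+Z)$ on the event $\{V>u\}$. On this event $V-u$ and $1-V$ have the same law. This gives (ii).

Suppose finally that $\ell$ is not constant. Its range is then a non-degenerate interval, in which the values at irrational $u$ are dense. By Theorem \ref{split} and the continuity of $\hat\nu_0$, there are $0<a<b$ such that $\hat\nu_0$ vanishes on $\pm[ka,kb]$ for every integer $k\ge1$. These intervals overlap for large $k$. Therefore $\hat\nu_0$ vanishes outside some $[-R,R]$. By \eqref{fourier} and continuity, so does $\hat\nu_u$ whenever $\ell(u)\ne0$.
\end{proof}

The second component of the VBLS removes the third alternative.

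\begin{thm}\label{band}
If $\X$ and $\tX$ have the same VBLS, then statement (iii) of Theorem \ref{three} cannot hold.
\end{thm}

\begin{proof}
Assume (iii). Call a finite complex measure \emph{band-limited} if its Fourier transform vanishes outside $[-R,R]$. By Fourier inversion, such a measure has a density that extends to an entire function of exponential type. In particular, a non-zero positive band-limited measure charges every interval.

We first show that $\alpha$ has no zero in $(0,1)$. Let $(u_0,u_1)$ be a component of $\{\alpha\ne0\}$. Interchanging the vectors if necessary, assume that $\alpha>0$ there. By continuity, $\nu_u$ and $\tilde\nu_u$ are band-limited for all $u\in[u_0,u_1]$. If $F(t)\in(u_0,u_1)$, then \eqref{horizontal} gives $\tilde H(s,t)<H(s,t)$ for every $s$. Hence $K(s)<1$ and, by \eqref{vertical},
\begin{equation}\label{positive}
\beta(s)>0\qquad\text{for all real }s .
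\end{equation}

Suppose that $u_0>0$, and let $t_0$ be the largest solution of $F(t)=u_0$. Since $\alpha(u_0)=0$, we have $H(0,t_0+\beta(0))=\tilde H(0,t_0)=H(0,t_0)$. Thus $\nu_{u_0}-\nu_u$ gives no mass to $(0,\infty)$ for $u$ slightly above $u_0$. This is impossible for a non-zero positive band-limited measure. Suppose next that $u_1<1$, and let $t_1$ be the smallest solution of $F(t)=u_1$. Then $\tilde H(0,t_1-\beta(0))=H(0,t_1)=\tilde H(0,t_1)$, and $\tilde\nu_u-\tilde\nu_{u_1}$ gives the same contradiction for $u$ slightly below $u_1$. Hence $(u_0,u_1)=(0,1)$.

It follows that $E(e^{i\xi S}\mid V)=0$ for $|\xi|>R$. As $T=q(V)$, the measure $E(e^{i\eta T}\mathbf 1_{\{S\in\cdot\}})$ is band-limited for every real $\eta$. Therefore
\[
M_\eta(s)=E\big(e^{i\eta T}\mathbf 1_{\{S>s\}}\big)
\]
extends to an entire function of exponential type, and so does $\tilde M_\eta$. Equation \eqref{vertical} gives
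\[
\tilde M_\eta(s)=e^{-i\eta\beta(s)}M_\eta(s),\qquad s\in\mathbb R .
\]
For all small $\eta>0$ we have $M_\eta(-\infty)=Ee^{i\eta T}\ne0$. Then $\Phi_\eta=\tilde M_\eta/M_\eta$ is a meromorphic extension of $e^{-i\eta\beta}$ to the plane. Since $\Phi_\eta=(\Phi_{\eta/n})^n$ for every $n\ge1$, the function $\Phi_\eta$ has neither zeros nor poles.

By Hadamard's factorization theorem, two entire functions of order at most one with the same zeros differ by a factor $e^{as+b}$. Hence the continuous function $\beta$ is affine. It tends to zero as $s\to-\infty$, so $\beta\equiv0$. This contradicts \eqref{positive}.
\end{proof}

\section{Characterizations}

In alternative (ii) of Theorem \ref{three}, the law of $Z$ and the quantile function $q$ are still arbitrary. The next result shows that equation \eqref{vertical} determines both. We divide $S$ and $\tilde S$ by $\ell$, which only reparametrizes $\beta$.

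\begin{thm}\label{logistic}
Let $V$ be uniform on $(0,1)$, let $Z$ be independent of $V$, and let $q$ be the quantile function of a continuous distribution function $F$. Suppose that
\[
(S,T)=(V+Z,\,q(V)),\qquad(\tilde S,\tilde T)=(1-V+Z,\,q(V))
\]
satisfy \eqref{vertical}, with $\beta$ as in Theorem \ref{shift}. Then there are $\theta\in(0,\infty]$, $a>0$ and real $m,m'$ such that $q=m'+a\,h_\theta$ and
\[
P(Z>z)=\frac1{1+e^{\theta(z-m)}}\quad\text{if }\theta<\infty,\qquad Z=m\ \text{a.s.}\quad\text{if }\theta=\infty .
\]
\end{thm}

\begin{proof}
Let $G=1-\bar G$ be the distribution function of $Z$, and let $z_-\le z_+$ be the endpoints of its support. The support of $S$ has endpoints $z_-$ and $z_++1$. Subtracting \eqref{vertical} from $P(S>s)$ gives
\begin{equation}\label{basic}
\int_0^{F(t)}\bar G(s-1+p)\,dp=\int_0^{F(t+\beta(s))}\bar G(s-p)\,dp,
\qquad s<z_++1,\quad t\in\mathbb R .
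\end{equation}

Suppose that $Z=m$ almost surely, and take $s=m+r$ with $0<r<1$. Then \eqref{basic} becomes $\min\{F(t),1-r\}=(F(t+\beta(s))-r)_+$. Taking generalized inverses gives $q(p+r)-q(p)=\beta(m+r)$ for $0<p<1-r$. The increments of the strictly increasing function $q$ thus depend only on $r$, so $q$ is affine. This is the case $\theta=\infty$. From now on let $z_-<z_+$.

\medskip
\noindent\emph{Step 1. Regularity of $F$.} For $0\le u\le1$ put
\[
k_u(x)=x_+-(x-u)_+-(x-1+u)_++(x-1)_+=\big(\min\{x,\,u,\,1-u,\,1-x\}\big)_+ .
\]
With $u=F(t)$, subtract $\int_0^u\bar G(s-p)\,dp$ from both sides of \eqref{basic}. Fubini's theorem gives
\begin{equation}\label{kernel}
\int_u^{F(t+\beta(s))}\bar G(s-p)\,dp=E\,k_u(s-Z).
\end{equation}
Choose $s_0<z_+$ with $P(s_0-1<Z<s_0)>0$. Then $b_0=\beta(s_0)>0$ by \eqref{kernel}. Since $\beta$ is continuous and tends to zero at $-\infty$, it takes every value in $(0,b_0]$ on $(-\infty,s_0]$. For $s\le s_0$, both integrands in \eqref{basic} lie in $[\varepsilon,1]$, where $\varepsilon=\bar G(s_0)>0$. The law $\lambda$ of $T$ therefore satisfies
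\[
\varepsilon\,\lambda(A)\le\lambda(A+b)\le\varepsilon^{-1}\lambda(A),\qquad 0\le b\le b_0,
\]
for every Borel set $A$. In particular its support is $\mathbb R$. Integrate these inequalities in $b$, using
\[
\int_0^{b_0}\lambda(A+b)\,db=\int_A\lambda([t,t+b_0])\,dt .
\]
It follows that $\lambda$ has a bounded density that is locally bounded away from zero. Thus $F:\mathbb R\to(0,1)$ is locally bi-Lipschitz. The function $w(u)=F'(q(u))$ is defined, finite and positive on a set $D\subset(0,1)$ of full measure.

\medskip
\noindent\emph{Step 2. A differential equation for $w$.} Fix $u\in D$ and let $s\downarrow z_-$. Then $\beta(s)\to0$, and the integrand on the left of \eqref{kernel} tends to one uniformly. Hence
\[
E\,k_u(s-Z)=(w(u)+o(1))\,\beta(s).
\]
Now put
\[
N_u(s)=\int_{-\infty}^sE\,k_u(r-Z)\,dr=\int_0^1k_u(y)\,G(s-y)\,dy .
\]
This is finite, and it is positive exactly when $s>z_-$. The integrands are non-negative, so integrating the preceding relation yields
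\begin{equation}\label{ratio}
\frac{N_u(s)}{N_v(s)}\longrightarrow\frac{w(u)}{w(v)}\quad\text{as }s\downarrow z_-,\qquad u,v\in D .
\end{equation}

Fix $v\in D$ and a sequence $s_n\downarrow z_-$, and set $G_n(x)=G(s_n+x)/N_v(s_n)$ for $x<0$. Monotonicity of $G$ gives $G_n(x)\int_0^{|x|}k_v(y)\,dy\le1$. By Helly's theorem, a subsequence of $G_n$ converges pointwise to a non-decreasing function $g\ge0$ on $(-\infty,0)$, boundedly on compact subsets. Since $k_u-k_v$ vanishes near zero, \eqref{ratio} gives
\[
\frac{w(u)}{w(v)}-1=\int_0^1(k_u-k_v)(y)\,g(-y)\,dy,\qquad u\in D .
\]
If $g$ were identically zero, the density of $T$ would be constant on $\mathbb R$, which is impossible. Thus $g\not\equiv0$. This forces $z_-=-\infty$, for otherwise $G_n(x)=0$ eventually for each $x<0$.

We may therefore apply \eqref{ratio} at $s_n+x$, for any $x<0$, and obtain
\begin{equation}\label{limit}
\int_0^1k_u(y)\,g(x-y)\,dy=w(u)\,I(x),\qquad
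I(x)=\frac1{w(v)}\int_0^1k_v(y)\,g(x-y)\,dy .
\end{equation}
This relation is preserved if $g$ is convolved with a smooth probability density supported in a short interval $(0,\delta)$. So we may assume that $g$ is smooth and that $I(x_0)>0$ for some $x_0<0$. If $\Gamma''=g$, equation \eqref{limit} becomes
\[
\Gamma(x)-\Gamma(x-u)-\Gamma(x-1+u)+\Gamma(x-1)=w(u)\,I(x).
\]
Taking $x=x_0$ shows that $w$ extends from $D$ to a smooth function on $[0,1]$ with $w(0)=w(1)=0$. The identity then holds for all $u$. Differentiating in $u$ gives $w'(u)I(x)=\Gamma'(x-u)-\Gamma'(x-1+u)$. The right side has equal second derivatives in $u$ and in $x$. Hence
\begin{equation}\label{ode}
w'''=\omega\,w',\qquad\omega=I''(x_0)/I(x_0).
\end{equation}
Moreover $F'=w(F)$ almost everywhere, and $F$ is locally bi-Lipschitz. Thus $F$ is smooth, with positive density $f=w(F)$.

\medskip
\noindent\emph{Step 3. Translates of $1/f$.} Let $\mathcal E$ be the three-dimensional space of solutions of $\psi'''=\omega\psi'$ on $(0,1)$. It contains $1$ and $w$. For $\psi\in\mathcal E$ put $\chi=\psi'w-\psi w'$. Then $\chi''=\omega\chi+\psi''w'-\psi'w''$, and the last two terms together have derivative zero. Hence $\chi\in\mathcal E$. Also
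\[
\frac d{dt}\,\frac{\psi(F(t))}{f(t)}=\frac{\chi(F(t))}{f(t)} .
\]
The functions $\psi(F)/f$ with $\psi\in\mathcal E$ therefore form a finite-dimensional space closed under differentiation. Such a space is closed under translation. It contains $1/f$, so for every real $b$ there is $\psi_b\in\mathcal E$ with
\begin{equation}\label{translate}
\frac{f(t)}{f(t+b)}=\psi_b(F(t)).
\end{equation}

\medskip
\noindent\emph{Step 4. The law of $Z$.} Let $\Lambda$ be a primitive of $\bar G$. It is strictly increasing on $(-\infty,z_+)$. For $s<z_+$, equation \eqref{basic} reads
\begin{equation}\label{four}
\Lambda(x)+\Lambda(y)=\Lambda(s)+\Lambda(s-1),\qquad x=s-1+F(t),\quad y=s-F(t+\beta(s)).
\end{equation}
Fix $s<z_+$ such that $G$ is continuous at $s$ and $s-1$. For all but countably many $t$, it is also continuous at $x$ and $y$. For such $t$, solving \eqref{four} for $y$ shows that $y$, and hence $\beta$, is differentiable at $s$. Differentiating \eqref{four} in $t$ and in $s$ gives
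\begin{align*}
\bar G(x)f(t)&=\bar G(y)f(t+\beta(s)),\\
\bar G(x)+\bar G(y)\big\{1-\beta'(s)f(t+\beta(s))\big\}&=\bar G(s)+\bar G(s-1).
\end{align*}
Eliminating $\bar G(y)$ and using \eqref{translate}, we obtain, with $u=F(t)$,
\[
\frac{\bar G(s)+\bar G(s-1)}{\bar G(s-1+u)}=1+\psi_{\beta(s)}(u)-\beta'(s)\,w(u).
\]
By right continuity this holds for all $u\in(0,1)$. The right side belongs to $\mathcal E$. The admissible intervals $(s-1,s)$ cover $(-\infty,z_+)$, so $1/\bar G$ satisfies the equation in \eqref{ode} on that half-line.

The function $1/\bar G$ tends to one at $-\infty$, and it exceeds one because $z_-=-\infty$. No polynomial or periodic function behaves in this way. Therefore $\omega=\theta^2$ for some $\theta>0$, and $1/\bar G(z)=1+e^{\theta(z-m)}$ for $z<z_+$.

If $z_+$ were finite, we could take $s\in(z_+,z_++1)$ in \eqref{basic}. The left side would be positive for all $t$, while the right side would vanish for $t$ near $-\infty$. Hence $z_+=\infty$, and $Z$ has the stated law.

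Finally, $w$ is a combination of $1$ and $e^{\pm\theta u}$ that vanishes at $0$ and $1$. By \eqref{h}, it is a positive multiple of $1/h_\theta'$. Since $q'=1/w$, the result follows.
\end{proof}

We can now prove the main characterization.

\begin{thm}\label{main}
Let $\X$ and $\tX$ be non-negative bivariate random vectors with continuous marginals and finite means. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\X$ and $\tX$ have the same CBLS.
\item[(b)] $\X$ and $\tX$ are equal up to scale, or they form a Frank pair.
\item[(c)] For $i\ne j$ and all $0\le p<r\le1$, the Lorenz curve of $X_i$ given $p<U_j\le r$ equals that of $\tilde X_i$ given $p<\tilde U_j\le r$.
\end{enumerate}
\end{thm}

\begin{proof}
Scale invariance and Example \ref{frankex} show that (b) implies (c), and (c) clearly implies (a).

Assume (a), and rescale so that the means agree. By Theorem \ref{shift} the marginals agree. By Theorems \ref{three} and \ref{band}, alternative (i) or (ii) of Theorem \ref{three} holds. In case (i), $\X\overset d=\tX$, because $T=q(V)$ and $\tilde T=q(\tilde V)$.

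In case (ii), Theorem \ref{logistic} applies. Define $U$ by $h_\theta(U)=V+Z-m$. Then $(U,V)$ is the pair of Example \ref{frankex}, and
\[
(S,T)=\big(\ell m+\ell\,h_\theta(U),\ m'+a\,h_\theta(V)\big).
\]
Replacing $V$ by $1-V$ in the representation of $(\tilde S,\tilde T)$ gives
\[
(\tilde S,\tilde T)\overset d=\big(\ell m+\ell\,h_\theta(U),\ m'+a\,h_\theta(1-V)\big).
\]
The means are finite, so $\ell<\theta$ and $a<\theta$. Thus the vectors form a Frank pair with $a_1=\ell$ and $a_2=a$.
\end{proof}

For a non-exceptional vector, the CBLS therefore determines the copula and the functions $\mu_{12}/EX_1$ and $\mu_{21}/EX_2$. For an exceptional vector it determines $\theta$, $a_1$ and $a_2$, and leaves only the choice between $\X^+$ and $\X^-$. Statement (c) shows that it does not matter which variable is used for the third surface.

The argument extends to higher dimensions. For a vector with ranks $U_1,\dots,U_d$ and for $\mathbf u\in[0,1)^d$, put $A_i(\mathbf u)=\{U_j>u_j\text{ for all }j\ne i\}$.

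\begin{thm}
Let $\X$ and $\tX$ be non-negative random vectors of dimension $d\ge2$ with continuous marginals and finite means, and suppose that no pair $(X_i,X_j)$, $i\neq j$, is exceptional. Suppose that, for all $i$ and $\mathbf u$,
\[
L(\cdot\,;X_i\mid A_i(\mathbf u))=L(\cdot\,;\tilde X_i\mid\tilde A_i(\mathbf u)),\qquad
L(\cdot\,;X_i\mid A_i(\mathbf u)^c)=L(\cdot\,;\tilde X_i\mid\tilde A_i(\mathbf u)^c),
\]
each equality being required whenever both of its sides are defined. Then $\tX\overset d=(c_1X_1,\dots,c_dX_d)$ for some $c_1,\dots,c_d>0$.
\end{thm}

\begin{proof}
Rescale so that the means agree. The case $d=2$ follows from Theorem \ref{main}. The hypotheses pass to subvectors, so by induction we may assume that $d\ge3$ and that all $(d-1)$-dimensional marginals agree.

Fix $u_3,\dots,u_d>0$ such that $B=\{U_j>u_j\text{ for all }j\ge3\}$ has positive probability. The conditional laws of the first two coordinates given $B$ and $\tilde B$ have the same continuous marginals and the same VBLS. Let $\alpha$ and $\nu_u$ refer to these two bivariate laws.

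The measure $P(B)\nu_u$ is the part of the unconditional law $\nu$ of $\log X_1$ carried by an event $A_1(\mathbf u)$. The complement of this event has probability $r(u)=1-(1-u)P(B)\in(0,1)$ for both vectors. Theorem \ref{split} therefore applies to $\nu$ and $\nu^+=P(B)\nu_u$, with $r(u)$ in place of $u$ and with $\ell(u)=\alpha(u)/r(u)$.

This function $\ell$ is continuous on $[0,1)$, and $\ell(0)=0$. If $\alpha\not\equiv0$, it is not constant. The last paragraph of the proof of Theorem \ref{three}, applied at the points where $r(u)$ is irrational, then gives statement (iii) for the conditional laws. This contradicts Theorem \ref{band}. Hence $\alpha\equiv0$ and the conditional laws agree. Since $B$ was arbitrary, the joint survival functions agree.
\end{proof}

\section{Recovery from approximate surfaces}

Lorenz curves are in practice estimated or interpolated from tabulated shares. The last result shows that populations which reproduce the CBLS of a non-exceptional law with increasing accuracy must approach that law. We do not claim a rate of convergence.

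\begin{thm}
Let $\X,\X^{(1)},\X^{(2)},\ldots\in\mathcal C$ have unit means, and let $\X$ be non-exceptional. If the CBLS of $\X^{(n)}$ converges pointwise to that of $\X$, then the joint distribution functions converge uniformly. The conditional mean functions $\mu^{(n)}_{12}$ and $\mu_{21}^{(n)}$ converge pointwise on $[0,1)$ to those of $\X$.
\end{thm}

\begin{proof}
The marginal Lorenz curves are convex and converge pointwise. Their derivatives, which are the quantile functions $Q_i^{(n)}$, therefore converge almost everywhere to $Q_i$. By Scheff\'e's lemma they converge in $L^1(0,1)$.

Every subsequence has a further subsequence along which the rank vectors converge in law. By Skorokhod's representation we may assume that $(U_1^{(n)},U_2^{(n)})\to(W_1,W_2)$ almost surely, where each $W_i$ is uniform. Put $Y_i=Q_i(W_i)$. Then
\[
E\big|Q_i^{(n)}(U_i^{(n)})-Y_i\big|\le\big\|Q_i^{(n)}-Q_i\big\|_1+E\big|Q_i(U_i^{(n)})-Q_i(W_i)\big|\longrightarrow0,
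\]
because the variables $Q_i(U_i^{(n)})$ are integrable, identically distributed and almost surely convergent. For each $u$, the indicator of $\{U_j^{(n)}>u\}$ converges almost surely to that of $\{W_j>u\}$. Hence each conditional law that enters the CBLS converges together with its mean, and so does its Lorenz curve.

Thus $(Y_1,Y_2)\in\mathcal C$ has the same CBLS and the same means as $\X$. Theorem \ref{main} gives $(Y_1,Y_2)\overset d=\X$. The whole sequence therefore converges in law, and the conditional means converge. The distribution functions converge uniformly because the limit has continuous marginals.
\end{proof}

\end{document}
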